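# Nearly Minimax Optimal Reinforcement Learning for Linear Mixture MDPs with Related Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear mixture Markov decision processes (MDPs) whose $H$ stage parameters, each of dimension $d$, are related in an arbitrary way. For unrelated stages, the minimax regret over $K$ episodes is $\tilde\Theta(dH^{3/2}\sqrt K)$ (Zhou, Gu and Szepesvári, 2021). Suppose that the whole parameter sequence has description length $L$ and that the initial state is fixed. We give an algorithm with regret $\tilde O(H\sqrt{d(L+H)K})$, up to a lower-order term, and prove a matching lower bound. Earlier general bounds contain the product $LH$ in place of the sum. In particular, if the stages use $m\ge2$ unknown kernels in an unknown order, the minimax regret is $\tilde\Theta(H\sqrt{(md^2+dH)K})$. We also show that one algorithm can be minimax optimal for both homogeneous and inhomogeneous MDPs exactly when $H\lesssim d^2$, up to logarithmic factors. These gains disappear if initial states are chosen adaptively: a single exceptional stage then forces regret $\Omega(dH^{3/2}\sqrt K)$. Our algorithms are not computationally efficient.

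## 1 Introduction

In a linear mixture MDP, the transition kernel at stage $h$ combines $d$ known basis kernels with an unknown coefficient vector $\theta_h$. Two cases are well understood. If $\theta_1,\dots,\theta_H$ are unrelated, Zhou, Gu and Szepesvári (2021) proved an $\Omega(dH^{3/2}\sqrt K)$ lower bound, which their algorithm UCRL-VTR$^+$ matches for $d\ge H$ and large $K$. If the learner is told that $\theta_1=\dots=\theta_H$, the rate is $\tilde\Theta(dH\sqrt K)$ (Zhou and Gu, 2022).

Many systems lie between these cases. The dynamics may alternate among a few regimes, vary in a low-dimensional subspace, or be constant except at one stage. Each possibility restricts $\Theta=(\theta_1,\dots,\theta_H)$ to a class whose log-cardinality $L$, after discretization, is far below $dH$. Known bounds make little use of this. Results for general model classes multiply $L$ by an eluder-type dimension, which can have order $dH$ even with one exceptional stage. Together with the unstructured rate, they give
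$$\tilde O\big(H\sqrt{dH\min\{L,d\}K}\big).\tag{1.1}$$
Since one kernel already has description length of order $d$, (1.1) gains nothing in any of these examples. We therefore ask:

> *How much regret can be saved when the stages have a short joint description?*

We determine the answer up to logarithmic factors and lower-order terms.

- **Joint description length.** For a fixed initial state, we propose Posterior Sampling with Audits (PSA), whose regret is $\tilde O(H\sqrt{d(L+H)K})$. This is optimal for every $\log(dH)\le L\le dH$. At $L\asymp d$ it improves (1.1) by a factor $\sqrt{\min\{d,H\}}$.
- **Unknown regimes and low rank.** Without knowing $m$ or $r$, PSA has regret $\tilde O(H\sqrt{(md^2+dH)K})$ when there are $m$ distinct kernels, and $\tilde O(H\sqrt{dr(d+H)K})$ when $\Theta$ has rank $r$. The first rate is optimal for $m\ge2$. The second is optimal for $2\le r\le H\le d$.
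- **Adapting to homogeneity.** Among algorithms with worst-case regret $R$, the best possible regret on homogeneous MDPs has order $dH\sqrt K+dH^3K/R$.
- **Adaptive initial states.** If the environment picks initial states in response to the history, the lower bound $dH^3K/R$ rises to $d^2H^3K/R$. Thus the lower bound of Zhou, Gu and Szepesvári holds in that protocol even when all stages but one share a known kernel.

The underlying fact is that checking a proposed kernel to accuracy $\epsilon$ takes about $d/\epsilon^2$ episodes, while learning it takes $d^2/\epsilon^2$. We show that $\tilde O(L+H)$ checks suffice for any class.

Sections 2 and 3 cover earlier work and the setting. Section 4 develops the tools, Section 5 treats description length, and Section 6 treats adaptation. Full proofs are in the appendices.

**Notation** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The pseudoinverse of $\Sigma$ is $\Sigma^+$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\log(2BdHK)$, where $B$ bounds the parameter norm.

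## 2 Related Work

**Linear Mixture MDPs** The model was studied by Jia et al. (2020) and Ayoub et al. (2020). Our normalization of residuals follows the variance weighting of Zhou, Gu and Szepesvári (2021). For general model classes, the variance-aware bounds of Huang et al. (2024) and Wang et al. (2025) have the product form behind (1.1). Goo and Hong (2026) analyze posterior sampling under priors that correlate the stages. They obtain Bayesian regret $\tilde O(dH^{3/2}\sqrt K)$, a bound that does not improve with the correlation.

**Linear Bandits** The closest idea to ours is due to Maiti, Xu and Jamieson (2026). They estimate the norm of a reward vector from $\tilde O(d/\epsilon^2)$ samples by repeating random directions. They use this to find an $\epsilon$-optimal arm in a union of $k$ orthogonal balls with about $(kd+d^2)/\epsilon^2$ samples. Our audit also repeats random measurements. We must additionally handle arbitrary features, errors that accumulate over stages, and arbitrary relations among parameters. Multi-task bandits with a shared representation (Hu et al., 2021; Yang et al., 2022) have low-rank parameters, but each task is played a prescribed number of times. Here the policy determines which stages are informative.

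**Adaptation and Adaptive Contexts** Our fixed-state trade-off lower bound combines the Pareto argument of Lattimore (2015) with the waiting construction of Domingues et al. (2021). Lattimore (2023) showed that adaptive covariates make linear regression harder. Jin (2026) separated adaptive from oblivious menus in finite-armed linear bandits, using menus correlated with the unknown parameter. Our adversary uses only the observed history.

## 3 Preliminaries

**Linear Mixture MDPs** The state space is countable, the action space is finite, and the rewards $r_h(s,a)\in[0,1]$ are known. The learner knows a feature map $\phi(s'|s,a)\in\mathbb R^d$ such that
$$\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')\quad\text{satisfies}\quad\|\phi_V(s,a)\|_2\le1\quad\text{whenever }0\le V\le1.$$
Let $\mathcal B$ be the set of $\theta$ with $\|\theta\|_2\le B$ for which $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$ is a transition kernel. Stage $h$ uses $P_{\theta_h^*}$, where $\Theta^*\in\mathcal B^H$ is unknown. A sequence is *homogeneous* if all its entries agree.

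In episode $k$ the learner selects, possibly at random, a deterministic Markov policy $\pi^k$. Its expected regret is
$$\mathrm{Regret}(\Theta^*,K)=\mathbb E\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$
Except in Theorem 6.2(ii), all episodes start in the same state. We then write $J_\Theta(\pi)$ for the value of $\pi$, and $\mathbb P_\Theta^\pi$, $\mathbb E_\Theta^\pi$ for its trajectory law and expectation.

**Description Length** Put $\xi=1/(HK^2)$. For a finitely supported distribution $\nu$ on $\mathcal B^H$, define
$$L_\nu(\Theta)=\min\Big\{\log\frac1{\nu(\Theta')}:\ \max_h\|\theta_h-\theta_h'\|_2\le\xi\Big\}.$$
For example, if $\nu$ is uniform on a class $\mathcal M$, then $L_\nu\le\log|\mathcal M|$ on $\mathcal M$. The distribution $\nu$ is only an input to the algorithm. All our guarantees are frequentist.

Fix a $\xi$-net $\mathcal N\subseteq\mathcal B$ with $|\mathcal N|\le(1+2B/\xi)^d$, and set
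$$\delta=\frac1{4HK^2},\qquad\lambda=\log\frac2\delta,\qquad\beta=\log\frac{2H|\mathcal N|}\delta=\tilde O(d).$$
Note that $\lambda\ge2+\log_2K$.

**Conventions for the Upper Bounds** In algorithms, lemmas and their analysis, we divide rewards by $H$, so values lie in $[0,1]$. Theorems use the original scale.

We may also assume that $\nu$ is supported on $\mathcal N^H$ and that $\nu(\Theta^*)\ge e^{-L}$, where $L=L_\nu(\Theta^*)$. Indeed, round the atoms of $\nu$ to $\mathcal N^H$, and replace $\Theta^*$ by the rounding of an atom attaining $L$. Each kernel moves by at most $2\xi$ in total variation. The law of the whole interaction therefore moves by at most $2/K$, and each value by at most $2/K^2$. The normalized regret changes by at most $6$.

**Hellinger Distance** Let $D(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ and $D^\pi(\Theta,\Theta')=D(\mathbb P_\Theta^\pi,\mathbb P_{\Theta'}^\pi)$. For bounded $f$,
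$$(\mathbb E_pf-\mathbb E_qf)^2\le2D(p,q)\,(\mathbb E_pf^2+\mathbb E_qf^2),\tag{3.1}$$
$$\mathbb E_pf^2\le2\,\mathbb E_qf^2+2\|f\|_\infty^2D(p,q).\tag{3.2}$$
The first inequality is Cauchy–Schwarz. The second follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.

## 4 Challenges and Technical Tools

### 4.1 Barriers to an Additive Bound

Consider proposing a model, checking it, and correcting it when the check fails. One can hope for $O(L)$ corrections. But checking all stages costs $dH/\epsilon^2$ episodes, so doing this after every correction reproduces the product $LH$. Checking stages one at a time also fails. Their errors add up, so each would need a much higher accuracy.

We will check *groups* of stages simultaneously, at cost $\tilde O(d/\epsilon^2)$ per member, and schedule further checks only as failures occur. This needs a bound on the total number of failed stages, even when many fail at once. It also needs a test that rarely rejects a nearly correct stage.

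### 4.2 A Local Linear Model

Let $\Pi$ be a finite set of policies and let $0<\zeta\le H^{-2}$. We first localize the model by likelihood elimination, in the style of Liu et al. (2023). This step will affect only the lower-order term.

**Calibrate$(\Pi,\zeta)$.** Start with $\mathcal V_h=\mathcal N$ for all $h$, and write $\mathcal V=\prod_h\mathcal V_h$. While some $\pi\in\Pi$ and $\Theta,\Theta'\in\mathcal V$ satisfy $D^\pi(\Theta,\Theta')>\zeta$:

1. Play $\pi$ for $\lceil48H\beta/\zeta\rceil$ episodes.
2. For each $h$, compute the likelihoods of all stage-$h$ transitions seen in this call. Delete from $\mathcal V_h$ every parameter whose likelihood is below $e^{-\beta}$ times the largest in $\mathcal V_h$.

Return $\mathcal V$.

**Lemma 4.1.** *With probability at least $1-\delta$, Calibrate retains $\Theta^*$ and uses $O(dH^2\beta\zeta^{-1}\log(2BHK/\zeta))$ of the $K$ episodes.*

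For the rest of this section, assume that $\mathcal V\ni\Theta^*$ has been returned. Fix a reference model $\bar\Theta\in\mathcal V$, with value functions $\bar V_h^\pi$. For $\pi\in\Pi$, define
$$y_h^\pi=\bar V_{h+1}^\pi(s_{h+1})-[P_{\bar\theta_h}\bar V_{h+1}^\pi](s_h,a_h),\qquad\sigma_h(\pi)^2=\frac1H+\mathbb E_{\bar\Theta}^\pi(y_h^\pi)^2,$$
$$Y_h^\pi=\frac{y_h^\pi}{\sigma_h(\pi)},\qquad\psi_h(\pi,\Theta)=\mathbb E_\Theta^\pi Y_h^\pi,\qquad x_h(\pi)=\frac{\mathbb E_{\bar\Theta}^\pi\,\phi_{\bar V_{h+1}^\pi}(s_h,a_h)}{\sigma_h(\pi)}.$$
The learner observes $Y_h^\pi$ when it plays $\pi$, and it can compute $\sigma_h$, $\psi_h$ and $x_h$. The prediction error of $\Theta$ at stage $h$ is
$$u_h(\pi,\Theta)=\psi_h(\pi,\Theta)-\psi_h(\pi,\Theta^*).$$

**Lemma 4.2.** *Put $\eta=8\sqrt H\zeta$. For all $\pi\in\Pi$ and $\Theta\in\mathcal V$:*

*(a) $J_\Theta(\pi)=J_{\bar\Theta}(\pi)+\sum_h\sigma_h(\pi)\psi_h(\pi,\Theta)$, and $\sum_h\sigma_h(\pi)^2\le2$.*

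*(b) $|Y_h^\pi|\le\sqrt H$, $\ \mathbb E_\Theta^\pi(Y_h^\pi)^2\le4$, and $\sum_hu_h(\pi,\Theta)^2\le16D^\pi(\Theta,\Theta^*)$.*

*(c) $|u_h(\pi,\Theta)-\langle x_h(\pi),\theta_h-\theta_h^*\rangle|\le\eta$.*

For a distribution $\rho$ on $\Pi$, write $e_h(\rho,\Theta)=\mathbb E_{\pi\sim\rho}\,u_h(\pi,\Theta)^2$. The design of Kiefer and Wolfowitz (1960) turns these average errors into uniform ones.

**Lemma 4.3.** *For each nonempty $G\subseteq[H]$ there is a distribution $\rho_G$ on $\Pi$, determined by the vectors $x_h(\pi)$, with the following property. If $\Theta\in\mathcal V$, $G'\subseteq G$, and $e_h(\rho_G,\Theta)\le v$ for all $h\in G'$, then*
$$\max_{\pi\in\Pi}\sum_{h\in G'}u_h(\pi,\Theta)^2\le d|G|(4v+6\eta^2).$$

### 4.3 A Single Budget for All Posterior Samples

**Sample$(\nu',\rho,N)$.** Play $N$ policies drawn independently from $\rho$. Multiply $\nu'(\Theta)$ by the square root of the likelihood of these trajectories under $\Theta$, and normalize. Return this distribution and one draw from it.

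The next lemma is a sequential form of the standard bound for tempered posteriors (Zhang, 2006).

**Lemma 4.4.** *Let $(\nu_t,\Theta_t)=\mathrm{Sample}(\nu_{t-1},\rho_t,N_t)$, where $\rho_t$, $N_t$ and the decision to continue may depend on the past. Put $A_t=\frac{N_t}2\mathbb E_{\pi\sim\rho_t}D^\pi(\Theta_t,\Theta^*)$. Then*
$$\mathbb E\sum_tA_t\le\log\frac1{\nu_0(\Theta^*)},\qquad\mathbb E\,e^{A_1}\le\frac1{\nu_0(\Theta^*)}.$$

Because $\Theta_t$ is drawn *after* its batch, $A_t$ need not be truncated. A sample that is wrong at many stages is therefore charged for each of them.

### 4.4 Auditing a Model

A given average error may come from small errors on most policies or large errors on a few. We test all scales, following Levin's work-investment strategy (see Goldreich, 2014).

**Audit$(\Theta,\rho,N)$.** Here $N$ is a power of two. For each $q\in\{1,2,4,\dots,N\}$, make $N/q$ independent *runs*. A run draws $\pi\sim\rho$ and plays it $q$ times. It *flags* stage $h$ if the average of $Y_h^\pi$ over the run differs from $\psi_h(\pi,\Theta)$ by more than $2c_q$, where
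$$c_q=\sqrt{8\lambda/q}+2\sqrt H\lambda/q.$$

**Lemma 4.5.** *Fix $\Theta\in\mathcal V$ and $h$, and let $e=e_h(\rho,\Theta)$.*

*(a) Stage $h$ is flagged with probability at most $2N\delta+Ne/(4\lambda)$.*

*(b) If $e>675\lambda^2/N$, it is flagged with probability at least $1-\delta$.*

Neither statement involves the dimension. All five lemmas are proved in Appendix A.

## 5 Optimal Exploration with Related Stages

### 5.1 The Proposed Algorithm

PSA eliminates policies in phases. Within a phase, it keeps a list of stages to be checked, and appends a stage again whenever it is flagged. The list is processed in dyadic blocks, as in the binary method of Bentley and Saxe (1980). For $t\ge1$, let $I_t=\{t-2^j+1,\dots,t\}$, where $2^j$ is the largest power of two dividing $t$.

**Algorithm 1 (PSA).** The input is $\nu$. Let $\Pi$ contain one optimal policy for each model in $\mathcal N^H$. For $\epsilon=1/2,1/4,\dots$, do the following.

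1. Set $\zeta=\min\{H^{-2},\ \epsilon/(40H\sqrt{d\lambda})\}$. Obtain $\mathcal V$ from Calibrate$(\Pi,\zeta)$ and choose $\bar\Theta\in\mathcal V$.
2. Let $n$ be the least power of two exceeding $2^{14}d\lambda^3/\epsilon^2$. Set $\nu_0=\nu(\cdot\mid\mathcal V)$, and initialize the list to $(1,\dots,H)$.
3. For $t=1,2,\dots$, as long as the list has at least $t$ entries:
   - Let $G_t$ be the set of stages in positions $I_t$. Put $\rho_t=\rho_{G_t}$ and $N_t=n|I_t|$.
   - Obtain $(\nu_t,\Theta_t)$ from Sample$(\nu_{t-1},\rho_t,N_t)$.
   - Run Audit$(\Theta_t,\rho_t,N_t)$, and append each flagged member of $G_t$ to the list once.
4. Let $\tau$ be the final length of the list. Partition $[\tau]$ into intervals $I_{t_1},I_{t_2},\dots$, where $t_1=\tau$ and $t_{j+1}=t_j-|I_{t_j}|$. Let $t(h)$ be the right endpoint of the interval containing the last occurrence of $h$. Set
$$\hat J(\pi)=J_{\bar\Theta}(\pi)+\sum_h\sigma_h(\pi)\,\psi_h(\pi,\Theta_{t(h)}).$$
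5. Keep the policies with $\hat J(\pi)\ge\max_{\pi'\in\Pi}\hat J(\pi')-2\epsilon$.

The algorithm stops after $K$ episodes. If a distribution it needs is undefined, it plays any member of $\Pi$ until the end.

### 5.2 Regret Upper Bound

Throughout, let $\Gamma=d^{5/2}H^4+d^2H^5$.

**Theorem 5.1.** *For every $\nu$ and every $\Theta^*\in\mathcal B^H$, PSA satisfies*
$$\mathrm{Regret}(\Theta^*,K)=\tilde O\Big(H\sqrt{d\,(L_\nu(\Theta^*)+H)\,K}+\Gamma\Big).$$

*Proof sketch.* Lemmas 4.2(b), 4.4 and 4.5(a) bound the expected number of appended entries by $O(L+1)$. Each entry belongs to logarithmically many blocks, so Step 3 takes $\tilde O(d(L+H)/\epsilon^2)$ episodes. At the end, every stage has passed an audit in one of logarithmically many blocks. Lemmas 4.3 and 4.5(b) then make $\hat J$ accurate to $\epsilon$. Appendix B.1 gives the details. ∎

**Corollary 5.2.** *There is one choice of $\nu$ such that, for every $\Theta^*$ with $m$ distinct entries and rank $r$,*
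$$\mathrm{Regret}(\Theta^*,K)=\tilde O\Big(H\sqrt{\min\{md^2+dH,\ dr(d+H)\}\,K}+\Gamma\Big).$$

**Remark 5.3.** Since $m\le H$, the leading term is never worse than the unstructured rate $\tilde O(dH^{3/2}\sqrt K)$. When $d\ge H$, it is $\tilde O(dH\sqrt{rK})$, so the rank takes the place of the number of stages. The term $\Gamma$ is dominated once $K\ge d^4H^5+d^3H^7$.

### 5.3 Lower Bound

**Theorem 5.4.** *Let $d,H\ge6$, $B\ge2$ and $K\ge d^2H$. In each case below there are a feature map, rewards, a fixed initial state and a class $\mathcal M\subseteq\mathcal B^H$ such that every algorithm has the stated regret on some member of $\mathcal M$.*

*(i) For $\log(dH)\le L\le dH$, we have $\log|\mathcal M|\le L$, and the regret is $\Omega\big(H\sqrt{d(L/\log d+H)K}\big)$.*

*(ii) For $2\le m\le H$, each member has at most $m$ distinct entries, and the regret is $\Omega\big(H\sqrt{(md^2+dH)K}\big)$.*

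The proof is in Appendix B.3. A sequence with $r$ distinct entries has rank at most $r$, so part (ii) also shows that the rank bound is tight for $2\le r\le H\le d$.

## 6 Adapting to Homogeneity

A learner may suspect that the MDP is homogeneous and still want a guarantee $R$ if it is not.

### 6.1 Algorithm and Upper Bound

Let $\nu$ be the equal mixture of the uniform distributions on $\mathcal N^H$ and on its homogeneous members. The algorithm PSA$(R)$ follows Algorithm 1 while $\epsilon\ge R/(HK)$. In later phases it replaces Steps 2–4 by the following *pooled step*.

Let $\rho$ maximize the log-determinant of $\mathbb E_{\pi\sim\rho}\sum_hx_h(\pi)x_h(\pi)^\top$ on the span of all the $x_h(\pi)$. Let $\nu_0$ be uniform on the homogeneous members of $\mathcal V$. Draw $\Theta_1$ using Sample$(\nu_0,\rho,\lceil512d\beta/\epsilon^2\rceil)$, and set $\hat J=J_{\Theta_1}$.

**Theorem 6.1.** *Let $R\ge dH^{3/2}\sqrt K$. The regret of PSA$(R)$ is $\tilde O(R+\Gamma)$ for every $\Theta^*$. For homogeneous $\Theta^*$ it is*
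$$\tilde O\big(dH\sqrt K+dH^3K/R+\Gamma\big).$$

### 6.2 Lower Bounds

Call an algorithm *$R$-safe* if its regret is at most $R$ whenever all entries of $\Theta^*$ but one agree.

**Theorem 6.2.** *There is an absolute constant $c>0$ such that the following holds for $d,H\ge6$, $B\ge2$ and $0<R\le cHK$.*

*(i) For some feature map, rewards and fixed initial state, every $R$-safe algorithm has regret $\Omega(dH^3K/R)$ on a homogeneous MDP.*

*(ii) For some feature map, rewards and rule selecting initial states from the observed history, every $R$-safe algorithm has regret $\Omega(d^2H^3K/R)$ on a homogeneous MDP.*

*Proof sketch for (ii).* The initial state restricts the learner, at each stage, to directions orthogonal to the posterior mean of a possible perturbation at that stage. Averaged over the perturbation, the history then has exactly the same law as in the homogeneous MDP. The cheap audit is unavailable, and the learner has to spend as much on each stage as learning it would take. See Appendix C.2. ∎

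**Remark 6.3.** Take $R$ to be the minimax rate $dH^{3/2}\sqrt K$, up to logarithms, and let $K$ be large. With a fixed initial state, the best homogeneous regret is $\tilde\Theta((d+\sqrt H)H\sqrt K)$. This equals the rate for known homogeneity exactly when $H=\tilde O(d^2)$. With adaptive initial states, every minimax optimal algorithm pays $\tilde\Omega(dH^{3/2}\sqrt K)$ on some homogeneous MDP.

**Remark 6.4.** For $K\ge d^2H$, take $R=c\,dH^{3/2}\sqrt K$ in part (ii). Every algorithm then has regret $\Omega(dH^{3/2}\sqrt K)$ on a class of description length $\tilde O(d)$. Hence no analysis that is valid for adaptive initial states, as that of UCRL-VTR$^+$ is, can give Theorem 5.1.

## 7 Conclusion and Future Work

With a fixed initial state, the number of stages and their joint description length contribute additively under the square root in the minimax regret. With adaptive initial states, one exceptional stage is as costly as $H$ unrelated ones.

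Three questions remain open. We do not know the rate for arbitrary initial states fixed in advance. We have not determined the optimal lower-order term. Finally, PSA enumerates an exponentially large net, and it would be useful to obtain its rate efficiently for concrete classes.

## A Proofs of Results in Section 4

Write
$$D_h^\pi(\theta)=\mathbb E_{\Theta^*}^\pi D\big(P_\theta(\cdot|s_h,a_h),P_{\theta_h^*}(\cdot|s_h,a_h)\big).$$
We use the subadditivity of squared Hellinger distance (Jayram, 2009; Foster et al., 2024), and include a short proof.

**Lemma A.1.** $D^\pi(\Theta,\Theta^*)\le4\sum_hD_h^\pi(\theta_h)$.

*Proof.* Work under $\mathbb P_{\Theta^*}^\pi$. Let $\varrho_h$ be the square root of the stage-$h$ likelihood ratio, and let $\mathsf D_h$ be the distance $D$ between the two kernels at $(s_h,a_h)$. Conditionally on the past, $\mathbb E(1-\varrho_h)=\mathsf D_h/2$ and $\mathbb E(1-\varrho_h)^2\le\mathsf D_h$.

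Let $g(x)=\frac12(2-x)_+^2-\frac12$. Then $g(1)=0$ and $g(x)\ge1-x$. For $0\le x\le2$, since $g'$ is 1-Lipschitz,
$$g(x\varrho_h)-g(x)\le x(2-x)(1-\varrho_h)+\tfrac12x^2(1-\varrho_h)^2.$$
For $x>2$, the difference is at most $2(1-\varrho_h)^2$. In both cases its conditional mean is at most $2\mathsf D_h$. Telescoping gives
$$\tfrac12D^\pi(\Theta,\Theta^*)=\mathbb E\Big[1-\prod_h\varrho_h\Big]\le\mathbb E\,g\Big(\prod_h\varrho_h\Big)\le2\sum_hD_h^\pi(\theta_h).\qquad∎$$

### A.1 Proof of Lemma 4.1

Let $\Lambda_h(\theta)$ be the running stage-$h$ likelihood ratio of $\theta$ to $\theta_h^*$. Both $\Lambda_h(\theta)$ and $\sqrt{\Lambda_h(\theta)}\exp(\frac12\sum_kD_h^{\pi^k}(\theta))$ are nonnegative supermartingales over the episodes of the call. By Ville's inequality, with probability at least $1-\delta$ all $2H|\mathcal N|$ of them stay below $e^\beta$. Assume this event.

Then $\theta_h^*$ is never deleted. Every survivor has $\Lambda_h(\theta)\ge e^{-\beta}$, and hence $\sum_kD_h^{\pi^k}(\theta)\le3\beta$. Let $\pi_i$ be the policy of iteration $i$ and put $\kappa=\zeta/(16H)$. By the choice of batch length, every $\theta\in\mathcal V_h$ at the start of iteration $t$ satisfies
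$$\sum_{i<t}D_h^{\pi_i}(\theta)\le\kappa.\tag{A.1}$$

If iteration $t$ starts, the triangle inequality for $\sqrt D$ gives a model in $\mathcal V$ whose distance $D^{\pi_t}$ from $\Theta^*$ exceeds $\zeta/4$. By Lemma A.1, there are $h_t$ and $\vartheta_t\in\mathcal V_{h_t}$ with $D_{h_t}^{\pi_t}(\vartheta_t)>\kappa$.

Fix $h$, keep only the iterations with $h_t=h$, and renumber them. Put $D_{it}=D_h^{\pi_i}(\vartheta_t)$ and $\Delta_t=\vartheta_t-\theta_h^*$. With $0/0=0$, define
$$f_i=\frac{\sqrt{P_{\vartheta_i}}-\sqrt{P_{\theta_h^*}}}{\sqrt{P_{\vartheta_i}}+\sqrt{P_{\theta_h^*}}},\qquad z_i=D_{ii}^{-1/2}\,\mathbb E_{\Theta^*}^{\pi_i}\sum_{s'}\phi(s'|s_h,a_h)f_i(s'|s_h,a_h).$$
Since $|f_i|\le1$, we have $\|z_i\|_2\le2/\sqrt\kappa$. Also $\langle z_t,\Delta_t\rangle^2=D_{tt}>\kappa$.

For $i<t$, draw $(s_h,a_h)$ from $\mathbb P_{\Theta^*}^{\pi_i}$ and the next state from either $P_{\theta_h^*}$ or $P_{\vartheta_t}$. These two joint laws are at distance $D_{it}\le\kappa<D_{ii}$. The second moment of $f_i$ is at most $D_{ii}$ under the first, and so at most $4D_{ii}$ under the second by (3.2). Thus (3.1) gives $\langle z_i,\Delta_t\rangle^2\le10D_{it}$.

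Let $Z_t=\frac\kappa{4B^2}I+\sum_{i<t}z_iz_i^\top$. By (A.1), $\|\Delta_t\|_{Z_t}^2\le11\kappa$. Cauchy–Schwarz then gives $\|z_t\|_{Z_t^{-1}}^2\ge1/11$. For $t\le K$, it follows that
$$(12/11)^t\le\det Z_{t+1}/\det Z_1\le(1+16B^2K/\kappa^2)^d.$$
Each stage therefore accounts for $O(d\log(2BHK/\zeta))$ iterations. Multiplying by $H$ and by the batch length completes the proof. ∎

### A.2 Proof of Lemma 4.2

We omit $\pi$ from the notation.

(a) The Bellman equation gives $\sum_hy_h=\sum_hr_h(s_h,a_h)-J_{\bar\Theta}$ on every trajectory of $\pi$. Taking expectations proves the identity. Under $\bar\Theta$, the $y_h$ are martingale differences whose sum lies in $[-1,1]$. Hence $\sum_h\mathbb E_{\bar\Theta}y_h^2\le1$.

(b) We have $|y_h|\le1$ and $\sigma_h\ge H^{-1/2}$. For a unit vector $\alpha\in\mathbb R^H$, let $F=\sum_h\alpha_hY_h$. Then $|F|\le H$, and orthogonality gives $\mathbb E_{\bar\Theta}F^2\le1$. By (3.2),
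$$\mathbb E_\Theta F^2\le2+2H^2\zeta\le4\qquad\text{for all }\Theta\in\mathcal V.$$
Coordinate vectors $\alpha$ give the second claim. By (3.1), $(\sum_h\alpha_hu_h)^2\le16D^\pi(\Theta,\Theta^*)$. Maximizing over $\alpha$ gives the third.

(c) Let $g=\langle\phi_{\bar V_{h+1}}(s_h,a_h),\theta_h-\bar\theta_h\rangle$, so that $|g|\le1$. Then
$$\sigma_h\psi_h(\pi,\Theta)=\mathbb E_\Theta g,\qquad\sigma_h\langle x_h,\theta_h-\bar\theta_h\rangle=\mathbb E_{\bar\Theta}g.$$
Applying (3.1) to $\bar V_{h+1}-\frac12$ shows that $g^2\le D(P_{\theta_h}(\cdot|s_h,a_h),P_{\bar\theta_h}(\cdot|s_h,a_h))$.

Let $\Theta'$ be $\bar\Theta$ with entry $h$ replaced by $\theta_h$. It belongs to the product set $\mathcal V$. Data processing, applied to the trajectory up to $s_{h+1}$, gives $\mathbb E_{\bar\Theta}g^2\le D^\pi(\Theta',\bar\Theta)\le\zeta$. By (3.2), $\mathbb E_\Theta g^2\le4\zeta$. By (3.1), $|\mathbb E_\Theta g-\mathbb E_{\bar\Theta}g|\le\sqrt{10}\,\zeta$. Consequently
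$$|\psi_h(\pi,\Theta)-\langle x_h,\theta_h-\bar\theta_h\rangle|\le4\sqrt H\zeta.$$
Apply this to $\Theta$ and to $\Theta^*$, and subtract. ∎

### A.3 Proof of Lemma 4.3

Let $\Sigma_h(\rho)=\mathbb E_{\pi\sim\rho}x_h(\pi)x_h(\pi)^\top$. Choose $\rho_G$ to maximize $\sum_{h\in G}\log\det\Sigma_h(\rho)$, with the $h$-th determinant taken on $\mathrm{span}\{x_h(\pi):\pi\in\Pi\}$. The derivative toward any point mass is nonpositive. Hence, at the maximizer,
$$\sum_{h\in G}\|x_h(\pi)\|_{\Sigma_h^+}^2\le d|G|\qquad\text{for all }\pi\in\Pi.$$
For $h\in G'$, Lemma 4.2(c) gives $\|\theta_h-\theta_h^*\|_{\Sigma_h}^2\le2v+2\eta^2$. Using it once more,
$$u_h(\pi,\Theta)^2\le2\|x_h(\pi)\|_{\Sigma_h^+}^2(2v+2\eta^2)+2\eta^2.$$
Summing over $G'$ proves the claim. ∎

### A.4 Proof of Lemma 4.4

Let $\mathbb E_{t-1}$ condition on everything before call $t$. Let $\Lambda_t(\Theta)$ be the square root of the likelihood ratio of $\Theta$ to $\Theta^*$ on its batch. Put $a_t(\Theta)=\frac{N_t}2\mathbb E_{\pi\sim\rho_t}D^\pi(\Theta,\Theta^*)$. Independence within the batch gives
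$$\mathbb E_{t-1}\Lambda_t(\Theta)=(1-a_t(\Theta)/N_t)^{N_t}\le e^{-a_t(\Theta)}.$$
Let $\Psi_t=\log(1/\nu_t(\Theta^*))\ge0$. Averaging first over the draw $\Theta_t$,
$$\mathbb E_{t-1}e^{A_t+\Psi_t}=\sum_\Theta\frac{\nu_{t-1}(\Theta)}{\nu_{t-1}(\Theta^*)}\,e^{a_t(\Theta)}\,\mathbb E_{t-1}\Lambda_t(\Theta)\le e^{\Psi_{t-1}}.$$
The case $t=1$ proves the second claim. Jensen's inequality gives $\mathbb E_{t-1}[A_t+\Psi_t]\le\Psi_{t-1}$, which telescopes to the first. ∎

### A.5 Proof of Lemma 4.5

By Lemma 4.2(b) and Bernstein's inequality, the average over a run of length $q$ is within $c_q$ of $\psi_h(\pi,\Theta^*)$ with probability at least $1-\delta$. Call such a run *accurate*, and write $u=u_h(\pi,\Theta)$.

(a) There are fewer than $2N$ runs, so one of them is inaccurate with probability at most $2N\delta$. An accurate run flags $h$ only if $|u|>c_q$, which implies $N/q<Nu^2/(8\lambda)$. The powers of two below a number $\omega$ sum to at most $2\omega$. So the expected number of runs with $|u|>c_q$ is
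$$\mathbb E_{\pi\sim\rho}\sum_q\frac Nq\,\mathbf 1\{|u|>c_q\}\le\frac{Ne}{4\lambda}.$$

(b) Suppose that $qu^2\ge225\lambda$. Since $u^2\le16\zeta\le16/H$, this forces $q\ge H\lambda$. Then $c_q<5\sqrt{\lambda/q}$, so $|u|>3c_q$, and an accurate run flags $h$.

Put $\omega=Nu^2/(225\lambda)\le N$. The condition above reads $N/q\le\omega$, and the powers of two in $[1,\omega]$ sum to at least $\omega-1$. The flagging probabilities of all runs therefore sum to at least
$$\tfrac12(\mathbb E_{\pi\sim\rho}\,\omega-1)\ge\tfrac12(3\lambda-1)\ge\lambda.$$
The runs are independent, so the probability that none flags $h$ is at most $e^{-\lambda}\le\delta$. ∎

## B Proofs of Results in Section 5

### B.1 Proof of Theorem 5.1

Call a completed phase *correct* if $|\hat J(\pi)-J_{\Theta^*}(\pi)|\le\epsilon$ for all $\pi\in\Pi$.

**Lemma B.1.** *Conditionally on its past, a phase is completed incorrectly with probability at most $(KH+1)\delta$. Its expected number of episodes is*
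$$\tilde O\big(d(L+H)/\epsilon^2+d^2H^2/\zeta\big).$$

*Proof.* The failure event of Lemma 4.1 contributes $\delta$ to the probability and at most $K\delta\le1$ to the expectation. Condition on Calibrate having returned $\mathcal V\ni\Theta^*$. Then $\nu_0(\Theta^*)\ge e^{-L}$.

Each round of Step 3 uses at least $n$ episodes. Thus only rounds $t\le K/n$ can finish, and these have $N_t\le nt\le K$. For the analysis, let those rounds run to completion even if the episode budget expires.

*Length.* Let $F$ be the number of entries they append. By Lemmas 4.5(a) and 4.2(b), given everything before its audit, round $t$ appends at most $2KH\delta+8A_t/\lambda$ entries in expectation. Lemma 4.4 yields
$$\mathbb EF\le2K^2H\delta+8L/\lambda\le1+4L.$$
The number $\tau'$ of rounds actually started is at most $\min\{K,H+F\}$. Intervals $I_t$ of equal length are disjoint, so
$$\sum_{t\le\tau'}|I_t|\le\tau'(1+\log_2\tau')\le\lambda(H+F).$$
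Round $t$ takes at most $N_t(2+\log_2N_t)$ episodes. Step 3 therefore takes $\tilde O(n(L+H))$ episodes in expectation. Lemma 4.1 supplies the other term.

*Correctness.* By Lemma 4.5(b), with probability at least $1-KH\delta$, every stage left unflagged in a round $t\le K/n$ satisfies
$$e_h(\rho_t,\Theta_t)\le675\lambda^2/N_t.\tag{B.1}$$
Assume this event, and suppose that the phase finishes. Stage $h$ belongs to $G_{t(h)}$. It was not flagged in round $t(h)$, since otherwise it would appear at a position beyond $t(h)$, after its last occurrence. So (B.1) holds with $t=t(h)$.

The partition in Step 4 has at most $1+\log_2K\le\lambda$ intervals. Apply Lemma 4.3 to each, with $G=G_t$ and $G'=\{h:t(h)=t\}$. Since $|G_t|\le\min\{N_t/n,H\}$,
$$\sum_hu_h(\pi,\Theta_{t(h)})^2\le\lambda d\big(2700\lambda^2/n+6H\eta^2\big).$$
Lemma 4.2(a) and Cauchy–Schwarz now give
$$|\hat J(\pi)-J_{\Theta^*}(\pi)|^2\le5400\,d\lambda^3/n+768\,\lambda dH^2\zeta^2\le\epsilon^2.\qquad∎$$

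*Proof of Theorem 5.1.* A completed phase uses at least $\epsilon^{-2}$ episodes. Hence at most $\lambda$ phases start, all with $\epsilon\ge1/(2\sqrt K)$. The event that some phase is incorrect contributes at most $\lambda K(KH+1)\delta\le\lambda$ to the normalized regret.

As long as all completed phases are correct, an optimal policy survives. Moreover, every policy available in the phase with accuracy $\epsilon$ is $8\epsilon$-optimal. We have $\epsilon/\zeta\le H^2+40H\sqrt{d\lambda}$. By Lemma B.1, this phase therefore contributes
$$\tilde O\Big(\min\Big\{\epsilon K,\ \frac{d(L+H)}\epsilon\Big\}+d^2H^4+d^{5/2}H^3\Big).\tag{B.2}$$
The minimum is at most $\sqrt{d(L+H)K}$. Sum over the phases and multiply by $H$. ∎

### B.2 Proof of Corollary 5.2

Rounding to $\mathcal N$ preserves equalities between entries. At most $|\mathcal N|^mm^H$ sequences in $\mathcal N^H$ have at most $m$ distinct entries. The uniform distribution on them gives $L=\tilde O(md+H)$.

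A sequence of rank $r$ factors as $UC$, with $U\in[-1,1]^{d\times r}$ and $C\in[-B,B]^{r\times H}$. Divide these boxes into cells of side $\xi/(2Bd^2)$. Products from the same cell have columns within $\xi$ of each other. Select one product in $\mathcal B^H$ from every cell that has one. The uniform distribution on the selected sequences gives $L=\tilde O(r(d+H))$.

Let $\nu$ be the average of these distributions over all $m,r\le H$. This increases $L$ by at most $\log(2H)$, and Theorem 5.1 applies. ∎

### B.3 Proof of Theorem 5.4

**The instances.** Let $H'=\lfloor H/2\rfloor$ and $W=H-H'$. There are two absorbing states, *good* and *bad*. The only rewards are $r_h(\text{good},\cdot)=1$ for $h>H'$.

Some state-action pairs are *bets*, each labeled by a vector $z\in\mathbb R^{d-1}$ with $\|z\|_2\le1$. A bet at stage $h$ leads to good with probability $\frac12+\langle z,\mu_h\rangle$ and to bad otherwise, where $\|\mu_h\|_2\le\frac14$. All other pairs follow a known kernel $P^0$. In our constructions, each episode contains exactly one bet, at a stage $h\le H'$. Winning it is worth $W$.

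These are linear mixture MDPs with $\theta_h=\sqrt2\,(1,\mu_h)$. For a bet, take $\phi(\text{good}|s,a)=(\frac12,z)/\sqrt2$ and $\phi(\text{bad}|s,a)=(\frac12,-z)/\sqrt2$, with zero for other next states. For other pairs, take $\phi=(P^0,0)/\sqrt2$. Then $\|\phi_V\|_2\le1$ and $\|\theta_h\|_2\le2$. All winning probabilities lie in $[\frac14,\frac34]$, where $\mathrm{KL}(\mathrm{Ber}(a),\mathrm{Ber}(b))\le6(a-b)^2$.

**Construction I: the learner chooses the stage.** The learner walks along a chain of $H'$ states, and at each it can move on or bet. Put $p=d-2$ and $\mu_h=(\varepsilon,w_h)$ with $w_h\in\mathbb R^p$. The *safe* bet is $z=(1,0)$. The *risky* bets are $z=(0,\mathbf e_i)$ for $i\in[p]$. Moving on from the last state counts as a safe bet.

The null model has $w_h=0$ for all $h$ and is homogeneous. Alternative $(h,i)$ changes only $w_h$, to $2\varepsilon\mathbf e_i$.

**Lemma B.2.** *For $0<\varepsilon\le1/9$, any algorithm has regret at least $WpH'/(192\varepsilon)$ on the null model, or at least $W\varepsilon K/4$ on some alternative.*

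*Proof.* Let $n_{h,i}$ be the expected number of risky bets $(h,i)$ under the null model. The null regret is $W\varepsilon\sum_{h,i}n_{h,i}$. If the first conclusion fails, the smallest $n_{h,i}$ is at most $\min\{K/2,\ 1/(192\varepsilon^2)\}$. The divergence from the null law of the history to its law under this alternative is at most $24\varepsilon^2n_{h,i}\le1/8$. By Pinsker's inequality, the bet $(h,i)$ is made at most $3K/4$ times in expectation under the alternative. Every other bet loses at least $W\varepsilon$. ∎

Taking $\varepsilon=\frac19\sqrt{pH'/K}$ gives regret $\Omega(H\sqrt{dHK})$. The class has at most $dH$ members, each with at most two distinct entries.

**Construction II: chance chooses the stage.** Fix integers $1\le n\le H'-1$ and $1\le\ell\le(d-1)/2$, and put $b=\lfloor(d-1)/\ell\rfloor\ge2$. The first transition draws a counter $j$ uniformly from $[n]$. The counter decreases by one at each stage, and the learner must bet when it equals one, at stage $j+1$.

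An action $a\in[b]^\ell$ has label $z=\ell^{-1/2}\sum_{g=1}^\ell\mathbf e_{g,a_g}$. For unknown indices $i(j,g)\in[b]$, let
$$\mu_{j+1}=\Delta\sqrt\ell\sum_g\mathbf e_{g,i(j,g)},\qquad\Delta=\sqrt{nb/(48K)}.$$
All remaining stages copy $\mu_2$, and no bets occur there. Since $K\ge d^2H$, we have $\|\mu_h\|_2=\Delta\ell\le\frac14$. The class has $b^{n\ell}$ members, each with at most $n$ distinct entries.

A policy specifies a guess for every $i(j,g)$, and each wrong guess costs $W\Delta/n$. Draw the indices uniformly. Fix $(j,g)$ and all other indices. Let $\mathbb P_i$ be the law of the interaction when $i(j,g)=i$, and let $\mathbb P_0$ be its law when that block of $\mu_{j+1}$ is zero. Counter $j$ is drawn $K/n$ times in expectation, so
$$\sum_{i=1}^b\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le6\Delta^2K/n.$$
By Pinsker's and Jensen's inequalities, the guess in any episode is right with probability at most $1/b+\sqrt{3\Delta^2K/(nb)}\le3/4$. Since $\ell b\ge(d-1)/2$, the average regret is at least
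$$W\Delta\ell K/4=\Omega\big(H\sqrt{d\,n\ell\,K}\big).$$

For part (i), put $x=L/\log d\ge1$ and choose
$$\ell=\min\{\lfloor x\rfloor,\lfloor(d-1)/2\rfloor\},\qquad n=\min\{\lfloor x/\ell\rfloor,H'-1\}.$$
Then $n\ell=\Omega(x)$ and $n\ell\log b\le L$. For part (ii), choose $\ell=\lfloor(d-1)/2\rfloor$ and $n=\min\{m,H'-1\}$. In each part, use whichever of the two constructions gives the larger bound. ∎

## C Proofs of Results in Section 6

### C.1 Proof of Theorem 6.1

For any $\Theta^*$ we have $L=\tilde O(dH)$. By (B.2), the audited phases cost $\tilde O(dH^{3/2}\sqrt K+\Gamma)$. If they are all correct, every remaining policy has normalized gap at most $8R/(HK)$. Only these policies are played later, which adds at most $8R$.

Now let $\Theta^*=(\theta^*,\dots,\theta^*)$, so that $L=\tilde O(d)$. By (B.2) and $\epsilon\ge R/(HK)$, the audited phases cost
$$\tilde O\big(d(d+H)H^2K/R+\Gamma\big).$$
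Here $d^2H^2K/R\le dH\sqrt K$ by the assumption on $R$.

Consider a pooled phase with $\Theta^*\in\mathcal V$. Let $N$ be its batch size, $\Sigma$ its design matrix, and $\Theta_1=(\theta,\dots,\theta)$ its sample. As in Appendix A.3, optimality of the design gives $\sum_h\|x_h(\pi)\|_{\Sigma^+}^2\le d$ for all $\pi\in\Pi$.

By Lemma 4.4 and Markov's inequality, $A_1\le\beta$ with probability at least $1-\delta$. Lemma 4.2(b) then gives $\sum_he_h(\rho,\Theta_1)\le32\beta/N$. Two applications of Lemma 4.2(c) yield
$$\|\theta-\theta^*\|_\Sigma^2\le\frac{64\beta}N+2H\eta^2,\qquad\sum_hu_h(\pi,\Theta_1)^2\le\frac{128d\beta}N+6dH\eta^2.$$
By Lemma 4.2(a),
$$|\hat J(\pi)-J_{\Theta^*}(\pi)|^2\le256d\beta/N+768dH^2\zeta^2\le\epsilon^2.$$
Thus a pooled phase is incorrect with probability at most $2\delta$, and it uses $\tilde O(d^2/\epsilon^2+d^2H^2/\zeta)$ episodes in expectation. The argument leading to (B.2) bounds the total cost of these phases by $\tilde O(dH\sqrt K+\Gamma)$. ∎

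### C.2 Proof of Theorem 6.2

Take $c=1/1040$.

**Part (i).** Apply Lemma B.2 with $\varepsilon=5R/(WK)\le1/9$. Its second conclusion contradicts $R$-safety, so the first holds.

**Part (ii).** Put $\varepsilon=2R/(WK)\le1/260$ and $\gamma=32\varepsilon$. We keep the chain, the safe bet and the null model of Construction I, and change the risky bets.

*The prior.* Let $q_0$ be the density of $N(0,\frac{\gamma^2}pI_p)$ conditioned on $\|w\|_2\le2\gamma$. On its support, $\|(\varepsilon,w)\|_2\le65\varepsilon\le\frac14$. Before conditioning, $X=\|w\|_2^2/\gamma^2$ has mean $1$ and variance $2/p$. Since $X\le\frac49(X-1)^2$ for $X\ge4$, and $p\ge4$,
$$\mathbb E_{q_0}\|w\|_2^2\ge\gamma^2\Big(1-\frac8{9p}\Big)\ge\frac34\gamma^2.\tag{C.1}$$

*The initial states.* Before each episode, the environment forms, for each $h\le H'$, the density
$$q_h(w)\propto q_0(w)\prod\big(\tfrac12\pm\langle z',w\rangle\big).$$
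The product runs over past risky bets $(0,z')$ at stage $h$, with sign $+$ for a win and $-$ for a loss. Let $v_h$ and $C_h$ be the mean and covariance of $q_h$. Let $Q_h$ be the orthogonal projection onto $v_h^\perp$.

The episode starts in a copy of the chain labeled by $(v_1,\dots,v_{H'})$. The risky actions form a finite $\frac12$-net $\mathcal U$ of the unit sphere in $\mathbb R^p$. At the $h$-th state of this copy, action $a\in\mathcal U$ is the bet $(0,Q_ha)$. Only finitely many labels can occur in $K$ episodes. We thus have one finite state space and one feature map, and the rule does not depend on the true parameter.

*The perturbation cannot be detected.* In *experiment $h$*, draw $w\sim q_0$, set $w_h=w$, and leave the other stages as in the null model. Then $q_h$ is the posterior density of $w$. Given the history, a risky bet at stage $h$ wins with probability
$$\tfrac12+\langle Q_ha,v_h\rangle=\tfrac12.$$
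All other bets are unaffected. By induction over episodes, the history has exactly its null law. In particular, the learner's expected reward in each episode is at most $W(\frac12+\varepsilon)$.

*The perturbation remains valuable.* Let $n_h$ be the expected number of risky bets at stage $h$ under the null law. Suppose that $n_h\le p^2/(16\gamma^2)$ for some $h$, and work in experiment $h$.

We use the inequality of Brascamp and Lieb (1976): a density proportional to $e^{-\|w\|_2^2/(2s^2)}$ times a log-concave function has covariance at most $s^2I$. The indicator of the ball and all likelihood factors are log-concave. Hence $C_h\preceq(\gamma^2/p)I$ at all times.

Since $z'\perp v_h$, Bayes' rule shows that a risky bet at stage $h$ moves $v_h$ by $\pm2C_hz'$, with equal probabilities. Thus $v_h$ is a martingale started at zero, and before every episode
$$\mathbb E\|v_h\|_2^2\le4n_h\gamma^4/p^2\le\gamma^2/4.$$
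Using $Q_hv_h=0$ and (C.1),
$$\mathbb E\|Q_hw\|_2^2=\mathbb E\,\mathrm{tr}(Q_hC_h)\ge\mathbb E\|w\|_2^2-\mathbb E\|v_h\|_2^2-\frac{\gamma^2}p\ge\frac{\gamma^2}4.$$
Since $\|w\|_2\le2\gamma$, it follows that
$$\mathbb E\max_{a\in\mathcal U}\langle Q_ha,w\rangle\ge\frac12\,\mathbb E\|Q_hw\|_2\ge\frac{\mathbb E\|Q_hw\|_2^2}{4\gamma}\ge\frac\gamma{16}=2\varepsilon.$$
The expected optimal value in each episode is therefore at least $W(\frac12+2\varepsilon)$. The regret averaged over $w$ is at least $W\varepsilon K=2R$, which contradicts $R$-safety.

Hence $n_h>p^2/(16\gamma^2)$ for every $h\le H'$. The regret on the homogeneous null model is
$$W\varepsilon\sum_hn_h\ge\frac{WH'p^2}{2^{14}\varepsilon}=\Omega\big(d^2H^3K/R\big).\qquad∎$$

## References

- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M. and Yang, L. (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- Bentley, J. and Saxe, J. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*.
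- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Domingues, O. D., Ménard, P., Kaufmann, E. and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Foster, D., Han, Y., Qian, J. and Rakhlin, A. (2024). Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.
- Goldreich, O. (2014). On multiple input problems in property testing. *RANDOM*.
- Goo, T. and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- Hu, J., Chen, X., Jin, C., Li, L. and Wang, L. (2021). Near-optimal representation learning for linear bandits and linear RL. *ICML*.
- Huang, J., Zhong, H., Wang, L. and Yang, L. (2024). Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. *AISTATS*.
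- Jayram, T. S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*.
- Jia, Z., Yang, L., Szepesvári, C. and Wang, M. (2020). Model-based reinforcement learning with value-targeted regression. *L4DC*.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Liu, Q., Netrapalli, P., Szepesvári, C. and Jin, C. (2023). Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*.
- Maiti, A., Xu, Y. and Jamieson, K. (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
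- Wang, Z., Zhou, D., Lui, J. and Sun, W. (2025). Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*.
- Yang, J., Lei, Q., Lee, J. and Du, S. (2022). Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.
- Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*
- Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
- Zhou, D., Gu, Q. and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*. arXiv:2012.08507.
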